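# The exactly solvable semimartingale transport problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bass and Schrödinger–Bass problems can be solved explicitly because each of their optimal processes is a time-dependent image of a Doob transform of one fixed diffusion. We determine all regular semimartingale transport problems with this property, in every dimension, without prescribing the reference diffusion or the form of the maps. They are the problems whose HJB equation is locally linearized by the $c$-transform of a Monge–Kantorovich cost followed by a change of coordinates. The cost is determined by the Lagrangian and always has nonnegative cross-curvature.

It follows that the Schrödinger–Bass and Bass problems, with matrix weights, are the only solvable problems that are coercive and translation invariant. We also classify the solvable martingale problems. Finally, we construct a solvable Schrödinger–Bass problem on every simply connected compact symmetric space and solve it for arbitrary marginals.

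## 1. Introduction

Semimartingale transport, as developed by Mikami and Thieullen [23] and Tan and Touzi [25], looks for the cheapest Itô process with given initial and terminal laws. Its duality theory covers a large class of costs, but the optimizers can be written down for only a few. These are the Schrödinger problem [18], the Bass problem [2] and its geometric variant [3, 4], and the Schrödinger–Bass problem [1, 13, 15]. Fast calibration methods such as [7] rest on this explicit form. We ask which other problems can be solved in the same way.

### 1.1. Solvable problems

Let $D\subset\mathbb R^d$ be open, and let $L(x,a,\Sigma)\in(-\infty,\infty]$ be convex and lower semicontinuous in $(a,\Sigma)\in\mathbb R^d\times\mathbb S_+$. Consider
$$V_L(\mu,\nu):=\inf_{\substack{X_0\sim\mu,\ X_1\sim\nu\\ dX_t=a_tdt+b_tdB_t}}\mathbb E\int_0^1L(X_t,a_t,b_tb_t^T)\,dt .$$
The Schrödinger–Bass problem corresponds to
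$$L^\beta_{\rm SB}(a,\Sigma)=\tfrac12|a|^2+\tfrac\beta2|\Sigma^{1/2}-I|^2_{\rm HS}.$$
Let $V_{\rm EOT}$ be the value of the Schrödinger problem and $W_\beta=\frac\beta2\mathcal W_2^2$. Hasenbichler, Pammer and Thonhauser [13] proved that, for all $\beta>0$ and all marginals with second moments, the value is
$$\max_\alpha\Big\{-W_\beta(\mu,\alpha)+\min_\rho\big\{V_{\rm EOT}(\alpha,\rho)+W_\beta(\rho,\nu)\big\}\Big\}.\tag{1.1}$$
The optimizer is $X_t=Y_t+\frac1\beta\nabla\log h_t(Y_t)$, where $Y$ is a Doob $h$-transform of Brownian motion. We take this last feature, with arbitrary maps and an arbitrary reference, as the meaning of solvability.

The Hamiltonian of $L$ is
$$H(x,p,M):=\inf_{a,\Sigma}\big\{a\cdot p+\tfrac12\operatorname{tr}(\Sigma M)+L(x,a,\Sigma)\big\}.$$
It is concave in $(p,M)$.

**Definition 1.1 (Regular Lagrangians).** We call $L$ *regular* if $H$ is finite and smooth on a nonempty open set $\mathcal U\subset D\times\mathbb R^d\times\mathbb S$ with the following property. On each nonempty slice $\mathcal U_{x,p}$, the Hessian $H_{MM}$ is negative definite and $2H_M$ is a bijection onto $\mathbb S_{++}$.

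This holds if $L$ is smooth for $\Sigma\in\mathbb S_{++}$, has positive definite Hessian in $(a,\Sigma)$, and is superlinear in $a$. One takes for $\mathcal U$ the range of $(x,-L_a,-2L_\Sigma)$. It holds likewise for *martingale Lagrangians*, which equal $+\infty$ for $a\ne0$, if they are smooth with positive definite Hessian in $\Sigma$. Problems with fixed volatility are not regular.

A *classical solution* is a smooth function $\psi$ on an open subset of $\mathbb R\times D$ with $(x,\nabla\psi,D^2\psi)\in\mathcal U$ and
$$\partial_t\psi+H(x,\nabla\psi,D^2\psi)=0.\tag{HJB}$$
The associated optimal diffusion has space-time generator
$$\mathcal A^\psi=\partial_t+H_p\cdot\nabla+\operatorname{tr}(H_MD^2),$$
which is the linearization of (HJB) at $\psi$.

A *reference* is an operator $\mathcal R=\partial_t+\frac12\Delta+\bar w\cdot\nabla+\bar U$ with smooth time-independent coefficients on a $d$-dimensional Riemannian manifold $\mathcal N$. The manifold need not be complete or connected. Two parabolic operators are *equivalent* if, locally, one is obtained from the other by a diffeomorphism $(t,x)\mapsto(t,F_t(x))$ and conjugation by a smooth positive function $h$.

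**Definition 1.2 (Solvability).** A regular Lagrangian is *solvable* if there is one reference $\mathcal R$ to which $\mathcal A^\psi$ is equivalent for every classical solution $\psi$.

Since $\mathcal A^\psi1=0$, the conjugating function satisfies $\mathcal Rh=0$. So the definition says that $F_t(X_t)$ is locally a Doob transform of the reference. Both $F$ and $h$ may depend on $\psi$ in any way. For a class of translation-invariant costs, Remark A.2 shows that it suffices to test optimizers of transport problems on all of $\mathbb R^d$.

### 1.2. Main result

Let $c(x,z)$ be smooth with $c_{xz}$ invertible. Its local *$c$-transform* is $\phi(z)=\min_x\{\psi(x)+c(x,z)\}$. The cost has *nonnegative cross-curvature* [16] if, for fixed $x$, the matrix $c_{xx}$ is a locally concave function of $p=-c_x(x,z)$. This strengthens the weak form of the Ma–Trudinger–Wang condition [20].

**Theorem 1.3 (Classification).** *For a regular Lagrangian in dimension $d\ge1$, the following are equivalent.*

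1. *$L$ is solvable.*
2. *Near each $(x_0,p_0)$ with $\mathcal U_{x_0,p_0}\neq\emptyset$ there is a smooth cost $c$, with $c_{xz}$ invertible and $p_0=-c_x(x_0,z_0)$, such that*
$$\mathcal U_{x,-c_x(x,z)}=\{M:M+c_{xx}(x,z)>0\}.\tag{1.2}$$
*Moreover, there are coordinates $(y,s)$ on $\mathbb R^d\times\mathbb R$ near $(z_0,0)$ with the following property. If the graph of the $c$-transform of $\psi(t,\cdot)$ is written as $s=u(t,y)$, then (HJB) becomes $\mathcal Ru=0$ for a reference $\mathcal R$.*

*In this case $c$ has nonnegative cross-curvature. It is locally unique up to reparametrizing $z$ and adding a function of $z$.*

Definition 1.2 mentions no transport cost. The theorem shows that one is always present, and that it plays the role of $W_\beta$ in (1.1). The statement is local, so it applies on manifolds as well.

### 1.3. Rigidity of the Schrödinger–Bass and Bass problems

Call a regular $L$ *coercive* if $D=\mathbb R^d$, all slices are nonempty, and $H(x,p,0)>-\infty$ for all $x,p$. The last condition means that $L$ is superlinear in $a$, uniformly in $\Sigma$.

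**Theorem 1.4 (Coercive problems).** *A coercive Lagrangian is solvable if and only if, with $z=p+\nabla\theta(x)$,*
$$H=-\tfrac12\operatorname{tr}\big[E(z)(M+D^2\theta(x))^{-1}\big]-\tfrac m2\,x\cdot E(z)x-w(z)\cdot x-U(z)\tag{1.3}$$
*on $\mathcal U=\{M+D^2\theta>0\}$. Here $m\in\mathbb R$, and $\theta,E,w,U$ are smooth on $\mathbb R^d$ with $D^2\theta>0$ and $E>0$.*

*The optimal diffusions are then $X_t=\nabla v_t(Y_t)$, where $v_t$ is the Legendre transform of $\psi(t,\cdot)+\theta$. The process $Y$ is the Doob transform by $e^{mv}$ of $\partial_t+\frac12\operatorname{tr}(ED^2)+w\cdot\nabla+mU$.*

In particular, the maps can always be taken to be Brenier maps.

**Corollary 1.5 (Rigidity).** *A coercive Lagrangian that does not depend on $x$ is solvable if and only if*
$$L(a,\Sigma)=\frac1{2m}|\sigma^{-1}(a-a_0)|^2+\frac12\min_{bb^T=\Sigma}|B^{1/2}(b-\sigma)|^2_{\rm HS}+\mathrm{const}$$
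*with $\sigma,B\in\mathbb S_{++}$, $a_0\in\mathbb R^d$ and $m\ge0$. For $m=0$ the first term stands for the constraint $a=a_0$.*

After a linear change of space and removal of the drift $a_0$, these are the Schrödinger–Bass and Bass costs with $\beta$ replaced by a matrix. Theorem 1.4 also shows that the local volatility cost $\frac12|a|^2+\frac\beta2|b-\sigma(x)|^2_{\rm HS}$, with $\sigma$ smooth and invertible, is solvable only if $\sigma\sigma^T$ is a constant multiple of $I$.

**Theorem 1.6 (Martingale problems).** *Let $L$ be a regular martingale Lagrangian on a convex set $D$, with all slices nonempty. Then $L$ is solvable if and only if*
$$L(x,0,\Sigma)=\tfrac12\operatorname{tr}(\Sigma D^2\theta)+\ell_0+\ell\cdot\Big(\tfrac m2|\Pi|^2-\operatorname{tr}\big[(D\Pi\,\Sigma\,D\Pi^T)^{1/2}\big]\Big).\tag{1.4}$$
*Here $\theta$ is smooth, $m\in\mathbb R$, and $\ell_0,\ell$ are affine with $\ell>0$ on $D$. The map $\Pi:D\to\mathbb R^d$ is such that $\ell\,\Pi$ is affine and $D\Pi$ is invertible.*

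Subject to integrability, the first two terms contribute only a function of the marginals. The rest is the Bass objective, with a quadratic potential, for $\Pi(X)$ under the numéraire $\ell(X)$. The geometric Bass problem is the case $d=1$, $\ell=x$, $\Pi=1/x$, $m=0$.

### 1.4. The Schrödinger–Bass bridge on symmetric spaces

On a Riemannian manifold that is not flat, $L^\beta_{\rm SB}$ is not solvable. Indeed, (1.2) would give functions $c(\cdot,z)$ with covariant Hessian $\beta I$ and arbitrary gradient at a given point, and the Ricci identity would force the curvature to vanish. On symmetric spaces a curvature correction restores solvability.

Let $\mathcal M$ be a simply connected compact symmetric space, for example $S^d$ with $d\ge2$, $SU(n)$, or a complex Grassmannian. For $v\in T_x\mathcal M$ let $R_v=R(\cdot,v)v\geq0$ be the Jacobi operator. On $\mathcal I_x:=\{v:R_v<\pi^2\}$ set
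$$A_v:=\sqrt{R_v}\cot\sqrt{R_v},\qquad J_v:=\sqrt{R_v}\big/\sin\sqrt{R_v}.$$
Define
$$L^\beta_{\mathcal M}(x,a,\Sigma):=\sup_{p\in\beta\mathcal I_x}\Big\{a\cdot p-\tfrac12|p|^2+\tfrac\beta2\operatorname{tr}\big[A_{p/\beta}(\Sigma+I)-2(J_{p/\beta}\Sigma J_{p/\beta})^{1/2}\big]\Big\}.$$
For $R=0$ this is $L^\beta_{\rm SB}$. In general $A\le I\le J$ gives
$$\tfrac\beta2|\Sigma^{1/2}-I|^2_{\rm HS}\le L^\beta_{\mathcal M}\le L^\beta_{\rm SB}.$$
The admissible processes are the continuous semimartingales for which
$$f(X_t)-\int_0^t\big(a_s\cdot\nabla f+\tfrac12\operatorname{tr}(\Sigma_s\nabla^2f)\big)(X_s)\,ds$$
is a local martingale for every smooth $f$. Write $P_t=e^{t\Delta/2}$, and define $V_{\rm EOT}$ with the kernel of $P_1$.

**Theorem 1.7.** *For all $\beta>0$ and $\mu,\nu\in\mathcal P(\mathcal M)$, the value $V_{L^\beta_{\mathcal M}}(\mu,\nu)$ is given by (1.1). It is attained by a semimartingale that is unique in law, namely*
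$$X_t=T_t(Y_t),\qquad T_t(y)=\exp_y\big(\tfrac1\beta\nabla\log h_t(y)\big).$$
*Here $h_t=P_{1-t}h_1$ for a positive Lipschitz function $h_1$, and $Y$ is the $h$-transform of Brownian motion started from a maximizer $\alpha$ in (1.1). For $t<1$, the map $T_t$ is a smooth diffeomorphism and an optimal transport map.*

### 1.5. Related literature

The Schrödinger–Bass problem is due to Alouadi, Henry-Labordère, Loeper, Mazhar, Pham and Touzi [1, 15]. Its HJB equation is linearized there by a quadratic infimal convolution and the Cole–Hopf transform. Formula (1.1), and its reading as a convolution followed by a deconvolution, come from [13]. Geometric Bass martingales and the change of numéraire are treated in [3, 4]. Marini [21] allows state-dependent reference kernels in the static Bass problem. These works solve particular problems, and we know of no converse result.

The idea of testing linearizability on the geometry of the linearized equation, along all solutions, is taken from Ferapontov and Kruglikov [10]; see also [11]. They show for several classes of translation-invariant equations that linearizability amounts to conformal flatness of the symbol. Our equations are parabolic and depend on $x$, the reference geometry is unknown, and the lower-order terms matter. In one space variable, Svinolupov [24] classified second-order evolution equations by a different criterion, the existence of higher symmetries. The lower-order invariants in Section 2 are the reciprocal characteristics of Clark [6].

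Cross-curvature was introduced by Kim and McCann, who proved that it is nonnegative on spheres [16]. Figalli, Kim and McCann [12] showed that it governs the convexity of the set of $c$-convex functions; see also [17]. That convexity is the idea behind Lemma 5.2.

### 1.6. Organization of the paper

Section 2 turns solvability into constraints on differential invariants. Section 3 solves these constraints and proves Theorem 1.3. Section 4 derives the results of Section 1.3, and Section 5 proves Theorem 1.7. Appendix A constructs solutions with prescribed derivatives.

### 1.7. Notation

- $\mathbb S$, $\mathbb S_+$ and $\mathbb S_{++}$ are the symmetric, positive semidefinite and positive definite $d\times d$ matrices.
- $Df[N]$ is the derivative of $f$ in the direction $N$.
- A *jet* is a finite Taylor expansion in the space variables. If $d=1$, then $u_j=\partial_x^ju$.
- Manifolds are second countable.
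- We use the elementary identity, valid for invertible $C$,
$$\inf_{W>0}\operatorname{tr}(\Sigma W+C^TCW^{-1})=2\operatorname{tr}\big[(C\Sigma C^T)^{1/2}\big].\tag{1.5}$$

## 2. Invariants of the optimal diffusions

### 2.1. Linear operators

An operator $\mathcal B=\partial_t+\frac12\operatorname{tr}(\Sigma D^2)+\cdots$ defines the time-dependent metric $g=\Sigma^{-1}$. An equivalence is an isometry at each time. We use the following *invariants*.

- If $d\ge2$, we use the curvature tensor of $g$.

- If $g$ does not depend on time, write $\mathcal B=\partial_t+\frac12\Delta_g+w\cdot\nabla+U$ and set
$$\mathbf m:=dw^\flat,\qquad\mathbf e:=\partial_tw^\flat+d\big(\tfrac12|w|^2+\tfrac12\operatorname{div}w-U\big).$$
Conjugation by $e^\lambda$ adds $\nabla\lambda$ to $w$, and adds $\partial_t\lambda+\frac12\Delta\lambda+\frac12|\nabla\lambda|^2+w\cdot\nabla\lambda$ to $U$. Hence it preserves $\mathbf m$ and $\mathbf e$.

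- If $d=1$, write $\mathcal B=\mathcal A+U$ with $\mathcal A=\partial_t+\frac12\sigma^2\partial_x^2+a\partial_x$, and set
$$\kappa:=\partial_xa-\mathcal A\sigma/\sigma,\qquad\mathbf i:=\mathcal A\kappa+\kappa^2-(\sigma\partial_x)^2U.$$
Since $[\sigma\partial_x,\mathcal A]=\kappa\,\sigma\partial_x$, the function $\mathbf i$ is invariant under time-dependent changes of coordinate. In a coordinate with $\sigma=1$ it equals $\partial_x(\mathcal Aa-\partial_xU)=\operatorname{div}\mathbf e$. So it is also preserved by conjugation.

**Lemma 2.1.** *For each reference $\mathcal R$ there is a finite-dimensional manifold $\mathcal Z$ with the following property. Fix an invariant $\mathcal T$ and $k\in\mathbb N$. Consider the components of $(\mathcal T,\nabla\mathcal T,\dots,\nabla^k\mathcal T)$, for all operators equivalent to $\mathcal R$, at all points and in all orthonormal frames. They lie in the image of one smooth map defined on $\mathcal Z$.*

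*Proof.* For the curvature and for $\mathbf i$, the components are those of $\mathcal R$ in the image frame. They are therefore smooth functions on the orthonormal frame bundle $O(\mathcal N)$.

For $\mathbf m$ and $\mathbf e$, the maps $F_t$ are isometries between time-independent metrics. So $Z=(dF_t)^{-1}\partial_tF_t$ and $\partial_tZ$ are Killing fields. Up to conjugation,
$$w=F_t^*\bar w-Z,\qquad\partial_tw=[Z,F_t^*\bar w]-\partial_tZ,\qquad U=\bar U\circ F_t.$$
The second covariant derivative of a Killing field is a contraction of the field with the curvature. Hence all components are smooth functions of the image frame and of the components of $Z,\nabla Z,\partial_tZ,\nabla\partial_tZ$ at the point. Take $\mathcal Z=O(\mathcal N)\times\mathbb R^{2d+2d^2}$. ∎

### 2.2. Nonlinear equations

Consider a smooth equation $\partial_tu+F(x,u,\nabla u,D^2u)=0$ with $F_M>0$, defined on an open set of 2-jets. We say that it is *modelled on $\mathcal R$* if every finite jet over this set is the jet of a local solution at which the linearization is equivalent to $\mathcal R$. If $L$ is solvable, then (HJB) is modelled on $\mathcal R$ by Lemma A.1.

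We use the equation to eliminate time derivatives. The invariants of the linearization then become smooth functions of the jet of $u$.

**Lemma 2.2.** *Let the equation be modelled on $\mathcal R$. Suppose that $g=(2F_M)^{-1}$ involves derivatives of $u$ of order at most $l$, and that an invariant $\mathcal T$ involves derivatives of order at most $r$, where $r>l$. Then $\partial\mathcal T/\partial(D^ru)=0$.*

*Proof.* Suppose not. The powers $\xi^{\otimes r}$ span the symmetric tensors. So at some jet, based at a point $x_0$, the derivative of $\mathcal T$ in some direction $\xi^{\otimes r}$ is nonzero. Fix an orthonormal frame at $x_0$ containing a vector $e$ with $\xi\cdot e\ne0$. Fix a component of $\mathcal T$ on which this derivative is nonzero.

Extend the jet arbitrarily and add to it
$$\sum_{j=2}^{k+1}\lambda_j\big(\xi\cdot(x-x_0)\big)^{r+j}.$$
This changes neither the 2-jet nor $g(x_0)$. The difference between $\nabla^j\mathcal T$ and the coordinate derivative $\partial^j\mathcal T$ involves derivatives of $u$ of order at most $\max(r+j-1,\,l+j)<r+j$. Hence the chosen component of $\nabla^j_{e,\dots,e}\mathcal T$ is a fixed nonzero multiple of $\lambda_j$ plus a function of $\lambda_2,\dots,\lambda_{j-1}$.

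These $k$ components therefore take every value in $\mathbb R^k$. For $k>\dim\mathcal Z$ this contradicts Lemma 2.1, because a smooth image of $\mathcal Z$ in $\mathbb R^k$ is a null set. ∎

If $\mathcal T$ is polynomial in $D^ru$, it follows that $\mathcal T$ does not contain $D^ru$, and the lemma can be applied again with $r-1$ if $r-1>l$.

For $d\ge2$ we combine the lemma with two facts.

- **(F1)** Suppose $\partial_k\partial_lg$ is changed at a point by $\xi_k\xi_l\gamma$, with lower derivatives unchanged. If $\xi\cdot v=0$ and $\xi\cdot e=1$, then $\langle R(e,v)v,e\rangle$ changes by $-\frac12\gamma(v,v)$.
- **(F2)** A real polynomial in $(\xi,v)$ that vanishes on $\{\xi\cdot v=0\}$ is divisible by $\xi\cdot v$. This holds because $\xi\cdot v$ is irreducible and changes sign [5, Theorem 4.5.1].

### 2.3. Changes of variables

*The $c$-transform.* Suppose that $c_{xz}$ is invertible, and that $\nabla\psi+c_x=0$ and $W:=D^2\psi+c_{xx}>0$ at some point. Nearby, the first equation defines a diffeomorphism $x=T_t(z)$. The function $\phi=\psi(t,T_tz)+c(T_tz,z)$ satisfies
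$$\partial_t\phi=\partial_t\psi,\qquad\nabla\phi=c_z,\qquad D^2\phi=c_{zz}-c_{zx}W^{-1}c_{xz}.\tag{2.1}$$
Conversely, every $\phi$ with $\nabla\phi=c_z$ and $D^2\phi<c_{zz}$ at a point arises locally in this way. So an equation for $\psi$ becomes an equation for $\phi$.

*New coordinates for the graph.* Let $(y,s)$ be coordinates on $(z,r)$-space with $\partial_s$ transversal to the graph $r=\phi(t,z)$. The graph is then given by $s=u(t,y)$, and
$$\phi(t,z)-r=\lambda\cdot(u(t,y)-s)\tag{2.2}$$
for a smooth nonvanishing function $\lambda$. On the graph, $\lambda$ depends only on the 1-jet, and $\partial_t\phi=\lambda\,\partial_tu$. Dividing an equation for $\phi$ by $\lambda$ gives an equation for $u$.

**Lemma 2.3.** *Under either transformation, the linearizations at corresponding solutions are equivalent. In particular, an equation modelled on $\mathcal R$ is transformed into an equation modelled on $\mathcal R$.*

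*Proof.* Take a smooth family of functions passing through a solution, and denote the variation by a dot. For the $c$-transform, $\dot\phi=\dot\psi\circ T$, and the left-hand sides of the two equations agree at corresponding points. For the second transformation, (2.2) gives $\dot\phi=\lambda\dot u$, and the left-hand sides differ by the factor $\lambda$.

Differentiate these relations between the left-hand sides along the family. Both vanish identically at the solution, so the variations of the base point and of $\lambda$ do not contribute. This gives the equivalence, with $h=1$ and $h=|\lambda|$ respectively. Both transformations are locally invertible on jets of each order, which gives the last claim. ∎

## 3. The classification

In Propositions 3.1–3.4, $L$ is solvable.

### 3.1. Dependence on the Hessian

**Proposition 3.1.** *There are smooth functions $B(x,p)\in\mathbb S$, $E(x,p)\in\mathbb S_{++}$ and $H_0(x,p)$ such that each nonempty slice equals $\{M+B>0\}$ and*
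$$H=H_0-\tfrac12\operatorname{tr}\big[E(M+B)^{-1}\big]\tag{3.1}$$
*on it. Outside the slice, $H(x,p,\cdot)=-\infty$. The function $B$ is locally concave in $p$.*

*Proof.* Fix $(x,p)$. Regard $\Sigma=2H_M$ and $g=\Sigma^{-1}$ as functions of $M$ on the slice, which is connected. We first show that
$$g=(M+B)E^{-1}(M+B),\qquad M+B>0.\tag{3.2}$$

*Part 1: $d\ge2$.* By Lemma 2.2, the curvature depends neither on $D^4\psi$ nor on $D^3\psi$. By (F1), $Dg[\xi\xi^T](v,v)=0$ whenever $\xi\cdot v=0$. By (F2), there is a matrix $K(M)$ with
$$Dg[\xi\xi^T](v,v)=2(\xi\cdot v)(\xi\cdot Kgv).$$
For $v=\Sigma\eta$ this reads
$$H_{MM}[\xi\xi^T,\eta\eta^T]=-(\xi\cdot\Sigma\eta)(\xi\cdot K\eta).$$
So $K$ is smooth, symmetric and positive definite, and
$$Dg[N]=NKg+gKN.\tag{3.3}$$

The curvature is the sum of a term linear in $D^4\psi$, a term quadratic in $D^3\psi$, and a remainder affine in $D^3\psi$. The first two vanish. They form the curvature of the metric $g(D^2\psi(\cdot))$ with $(x,p)$ frozen.

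Put $N_k=\partial_kD^2\psi$. The connection matrices $\Gamma_k=KN_k$ are torsion free, and by (3.3) they preserve the frozen metric. Its flatness therefore means
$$S[N_k]N_l=S[N_l]N_k,\qquad S[N]:=DK[N]+KNK.$$
Take $D^3\psi=\xi^{\otimes3}+\eta^{\otimes3}$ with $\xi,\eta$ linearly independent. Then
$$S[\xi\xi^T]\eta\eta^T=S[\eta\eta^T]\xi\xi^T.$$
Applying this to a vector orthogonal to $\xi$ but not to $\eta$ gives $S[\xi\xi^T]\eta=0$. Hence $S=0$.

It follows that $D(K^{-1})[N]=N$, so $K^{-1}=M+B$ with $B$ independent of $M$. Together with (3.3), $S=0$ also shows that $KgK$ is independent of $M$. This proves (3.2), with $E^{-1}=KgK$.

*Part 2: $d=1$.* Write $\Sigma=\sigma^2$. Differentiating (HJB) shows the following:

- $\mathcal A\psi_1$ depends only on the 2-jet;
- $\mathcal A\psi_2+\sigma\sigma_M\psi_3^2$ is affine in $\psi_3$;
- $\mathcal A\psi_3$ is affine in $\psi_4$.

Therefore $\kappa$ is a quadratic polynomial in $\psi_3$ with leading coefficient
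$$k=\sigma_M^2-\tfrac12\sigma\sigma_{MM}=\tfrac12\sigma^3(1/\sigma)_{MM}.$$
It follows that $\mathbf i$ is a quadratic polynomial in $\psi_4$ with leading coefficient $k\sigma^2$. By Lemma 2.2, $1/\sigma$ is affine in $M$. Its slope is positive because $H_{MM}<0$. This is (3.2).

*Part 3: conclusion.* Integrating $2H_M=(M+B)^{-1}E(M+B)^{-1}$ gives (3.1). The map $W\mapsto W^{-1}EW^{-1}$ is a bijection of $\mathbb S_{++}$. By regularity, the slice is therefore all of $\{M+B>0\}$.

By (3.1), $H$ tends to $-\infty$ at the boundary of the slice. By concavity it equals $-\infty$ outside. The set $\{H(x,\cdot,\cdot)>-\infty\}$ is convex, so $B(x,\cdot)$ is concave along every segment on which it is defined. ∎

### 3.2. The hidden transport cost

**Proposition 3.2.** *Near each $(x_0,p_0)$ with nonempty slice there is a smooth cost $c$, with $c_{xz}$ invertible, such that $c_{xx}=B(x,-c_x)$.*

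*Proof.* On $(x,p)$-space consider the vector-valued form $\vartheta=dp+B\,dx$. Modulo the components of $\vartheta$, the form $d\vartheta$ equals a vector-valued 2-form $\tau$ in $dx$ alone. We claim that $\tau=0$. This is trivial for $d=1$, so let $d\ge2$.

Fix $(x,p)$. After a linear change of $x$ we may assume $E(x,p)=I$. Pull back all forms to the graph of $\nabla\psi$. By (3.2), $\omega=E^{-1/2}\vartheta$ is an orthonormal coframe for $g$. Moreover $dx=KE^{1/2}\omega$, where $K=(D^2\psi+B)^{-1}$.

We express tangent vectors in the dual frame. The coefficients of $d\omega$ are then polynomials of degree at most two in $K$, with coefficients depending on $(x,p)$. At the fixed point, the quadratic part of $d\omega(v,v')$ is $\tau(Kv,Kv')$. The coefficients of the skew-symmetric connection form $\gamma$, defined by $d\omega=-\gamma\wedge\omega$, are polynomials of the same kind. They satisfy
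$$v'\cdot\gamma(v)v=v\cdot d\omega(v,v').\tag{3.4}$$

The curvature $d\gamma+\gamma\wedge\gamma$ depends on $D^3\psi$ only through $dK$. Adding $\xi^{\otimes3}$ to $D^3\psi$ adds $-\eta\eta^T(\eta\cdot\omega)$ to $dK$, where $\eta=K\xi$. The curvature does not change, so
$$(\eta\cdot\omega)\wedge D_K\gamma[\eta\eta^T]=0.$$
Thus $D_K\gamma[\eta\eta^T](v)=0$ whenever $v\perp\eta$. This holds for all $K>0$, and hence separately for the part of $\gamma$ that is quadratic in $K$. By (3.4),
$$(\eta\cdot v')\;v\cdot\tau(Kv,\eta)=0\qquad\text{for all }v'\text{ and all }v\perp\eta .$$
For $v\neq0$ the vectors $Kv$ span $\mathbb R^d$. So the kernel of the skew form $v\cdot\tau$ contains the hyperplane $v^\perp$. A skew form of rank at most one vanishes, which proves the claim.

By the Frobenius theorem, the equation $\vartheta=0$ defines a foliation. For $z$ near $z_0:=p_0$, the leaf through $(x_0,z)$ is a graph $p=p(x,z)$ with $p_x=-B$. Since $B$ is symmetric, $p=-c_x$ for a smooth function $c$ with $c(x_0,\cdot)=0$. Finally, $c_{xz}(x_0,z)=-I$. ∎

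By (2.1) and (3.1), the $c$-transform turns (HJB) into a quasilinear equation
$$\partial_t\phi+\tfrac12\operatorname{tr}\big[g(z,\nabla\phi)^{-1}D^2\phi\big]+f(z,\nabla\phi)=0.\tag{3.5}$$
By Lemma 2.3 it is modelled on $\mathcal R$. We write $q$ for the gradient variable.

### 3.3. Reduction to a linear equation

**Proposition 3.3.** *There is a positive semidefinite quadratic form $\mathbf G_z$ of rank $d$ on $\mathbb R^{d+1}$, smooth in $z$ and locally independent of $q$, such that*
$$g(z,q)(v,v)=\mathbf G_z(v,\,q\cdot v).\tag{3.6}$$
*Let $(y,s)$ be any local coordinates on $(z,r)$-space in which $\partial_s$ spans $\ker\mathbf G$. Then $\mathbf G$ is a Riemannian metric $G(y)$ in the variables $y$ alone, and (3.5) becomes*
$$\partial_tu+\tfrac12\Delta_Gu+f(y,u,\nabla u)=0\tag{3.7}$$
*with a new smooth function $f$.*

*Proof. Part 1: (3.6) for $d\ge2$.* By Lemma 2.2, the curvature depends neither on $D^3\phi$ nor on $D^2\phi$. By (F1) and (F2), there is a smooth vector $k(z,q)$ with
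$$D_qg[\xi](v,v)=2(\xi\cdot v)\,g(k,v).$$
As in Proposition 3.1, the metric $g(\nabla\phi(\cdot))$ with $z$ frozen is flat. Its curvature is polynomial in $D^2\phi$, so it vanishes for all Hessians.

The connection matrices of this metric are $\Gamma_j=kn_j^T$, where $n_j=\partial_j\nabla\phi$. Flatness means
$$S[n_j]n_l^T=S[n_l]n_j^T,\qquad S[n]:=D_qk[n]+(n\cdot k)k.$$
Taking $D^2\phi=I$ gives $S=0$.

For $(v,v_0)\in\mathbb R^{d+1}$ put
$$V:=v+(v_0-q\cdot v)k,\qquad\mathbf G_z(v,v_0):=g(V,V).$$
This form has rank $d$ and satisfies (3.6). From $S=0$ we get $D_qV[\xi]=-(\xi\cdot V)k$. Hence
$$D_q\big(g(V,V)\big)[\xi]=2(\xi\cdot V)g(k,V)-2(\xi\cdot V)g(k,V)=0.$$

*Part 2: (3.6) for $d=1$.* Write $g=\sigma^{-2}$ and give $\phi_j$ the weight $j-1$. Then $\mathbf i$ is a polynomial in $\phi_2,\phi_3,\phi_4$ of weight at most four. The function $f$ and the explicit dependence on $z$ contribute only to lower weights. We may therefore ignore them when computing the coefficient of $\phi_3^2$.

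With $\varrho=\sigma\sigma_q$ we then have $a=\varrho\phi_2$, $\mathcal A\phi_1=0$ and
$$\kappa=\varrho\phi_3+(\sigma_q^2+\tfrac12\sigma\sigma_{qq})\phi_2^2,\qquad\mathcal A\phi_2=-2\varrho\phi_2\phi_3-\varrho_q\phi_2^3 .$$
Modulo multiples of $\phi_2$, we have $\mathcal A\phi_3=-3\varrho\phi_3^2$ and $\mathcal A(\phi_2^2)=\sigma^2\phi_3^2$. So the coefficient of $\phi_3^2$ in $\mathbf i$ is
$$-3\varrho^2+\sigma^2(\sigma_q^2+\tfrac12\sigma\sigma_{qq})+\varrho^2=-\tfrac12\sigma^5(1/\sigma)_{qq}.$$
By Lemma 2.2, $1/\sigma=k_0(z)+k_1(z)q$. Take $\mathbf G=(k_0\,dz+k_1\,dr)^2$.

*Part 3: the new equation.* For $\Theta=\phi(t,z)-r$, equation (3.5) reads
$$\partial_t\Theta+\tfrac12\operatorname{tr}_{\mathbf G}\big(D^2\Theta|_{\ker d\Theta}\big)+\hat f(z,d\Theta)=0\quad\text{on }\{\Theta=0\},\tag{3.8}$$
where $\hat f(z,\lambda(q,-1))=\lambda f(z,q)$. This equation is unchanged when $\Theta$ is multiplied by a nonvanishing function. A change of coordinates adds to $D^2\Theta$ a term linear in $d\Theta$, and so alters only the first-order part.

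By (3.6), $\partial_s$ is transversal to the graph. In the coordinates $(y,s)$ we have $\mathbf G=G_{ij}(y,s)\,dy^idy^j$ with $G>0$. Taking $\Theta=u(t,y)-s$ gives
$$\partial_tu+\tfrac12\operatorname{tr}\big[G(y,u)^{-1}D^2u\big]+f(y,u,\nabla u)=0,$$
which is again modelled on $\mathcal R$. It remains to show that $G_s=0$.

For $d\ge2$, the curvature is independent of $D^2u$. By (F1), $G_s(v,v)=0$ for every $v$.

For $d=1$, write $G=\sigma^{-2}$. The linearization has $a=f_q$ and $U=\sigma\sigma_su_2+f_s$. Here $\mathcal Au_j$ has order at most $j+1$. So $\kappa$ has order at most two, and $\mathcal A\kappa$ has order at most three. The coefficient of $u_4$ in $\mathbf i$ is therefore $-\sigma^3\sigma_s$, and it vanishes by Lemma 2.2. ∎

**Proposition 3.4.** *In (3.7) we have, locally,*
$$f=\tfrac12m(y,s)|q|_G^2+w(y,s)\cdot q+f_0(y,s),\qquad\partial_sw=\nabla_ym.\tag{3.9}$$
*A substitution $\tilde u=S(y,u)$ with $S_s>0$ turns (3.7) into a homogeneous linear equation.*

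*Proof.* The linearization has drift $f_q$ and potential $f_s$.

If $d\ge2$, the derivative of $\mathbf m$ with respect to $D^2u$ in the direction $\xi\xi^T$ is $\xi\wedge Gf_{qq}\xi$. It vanishes by Lemma 2.2, so $f_{qq}=mG^{-1}$ for a scalar $m$. The symmetry of $f_{qqq}$ then gives $m_q=0$.

If $d=1$, take $G=dy^2$. Then $\mathbf e$ is a quadratic polynomial in $u_2$ with leading coefficient $\frac12f_{qqq}$, which must vanish. In both cases $f$ has the form stated in (3.9).

Choose $S$ with $S_s>0$ and $S_{ss}=mS_s$. The equation for $\tilde u$ has the form (3.7), with nonlinearity $\tilde w(y,s)\cdot q+\tilde f_0(y,s)$. It is modelled on $\mathcal R$. The derivative of its invariant $\mathbf e$ with respect to $D^2\tilde u$ in the direction $\xi\xi^T$ is
$$-\tfrac12|\xi|^2\,\tilde w_s^\flat-\tfrac12(\tilde w_s\cdot\xi)\,\xi .$$
This vanishes, and evaluating it on $\tilde w_s$ gives $\tilde w_s=0$.

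Now $\mathbf e$ equals $-(\partial_s^2\tilde f_0)\,d\tilde u$ plus terms depending only on $(y,\tilde u)$. Lemma 2.2 with $r=1$ shows that $\tilde f_0$ is affine in $s$. Subtracting from $S$ a local time-independent solution of the resulting linear equation makes that equation homogeneous.

Finally, comparing the two equations gives $m=\partial_s\log S_s$ and $w=\tilde w(y)+\nabla_y\log S_s$. Hence $\partial_sw=\nabla_ym$. ∎

*Proof of Theorem 1.3.* Propositions 3.1–3.4 show that (1) implies (2).

Identity (1.2) forces $c_{xx}=B(x,-c_x)$. So the concavity of $B$ is nonnegative cross-curvature. It also shows that the graphs of $-c_x(\cdot,z)$ are the leaves of $\vartheta=0$, which gives the uniqueness of $c$.

Conversely, assume (2). Cover the projection of $\mathcal U$ by countably many of the neighbourhoods in (2). Let $\mathcal R$ be the disjoint union of their references. Given $\psi$ and a point, add a constant to $\psi$ so that its $c$-transform vanishes at the corresponding point. This does not change $\mathcal A^\psi$. By Lemma 2.3, $\mathcal A^\psi$ is equivalent to the linearization of $\mathcal Ru=0$, which is $\mathcal R$. ∎

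## 4. From the classification to Schrödinger–Bass and Bass

Suppose that $L$ is solvable, $D$ is convex, all slices are nonempty, and $B$ does not depend on $p$. The identity $\tau=0$ in Proposition 3.2 says that $\partial_kB_{ij}$ is totally symmetric. So $B=D^2\theta$, and we may use the global cost
$$c(x,z)=\theta(x)-x\cdot z.$$
Then $z=p+\nabla\theta(x)$ and $q=-x$, and $-\phi$ is the Legendre transform of $\psi+\theta$. In (3.5) we have $g=E^{-1}$ and $f=H_0$. The variable $q$ ranges over the connected set $-D$, so a single form $\mathbf G_z$ serves for all $q$.

*Proof of Theorem 1.4.* Let $L$ be solvable. By coercivity and Proposition 3.1, $B(x,p)>0$ for all $p\in\mathbb R^d$. A concave function on $\mathbb R^d$ that is bounded below is constant. So $B$ does not depend on $p$, and the preceding paragraph applies.

By (3.6), $\mathbf G_z$ is positive definite on every non-vertical hyperplane. Its kernel is therefore vertical. Thus $E$ is a function of $z$ alone, and we may take $(y,s)=(z,r)$. Since $f$ does not depend on $s$, (3.9) shows that $H_0$ is a constant multiple of $q\cdot E(z)q$ plus a function affine in $q$. This is (1.3), after renaming the coefficients.

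Conversely, under (1.3) the function $v=-\phi$ solves
$$\partial_tv+\tfrac12\operatorname{tr}(ED^2v)+\tfrac m2\nabla v\cdot E\nabla v+w\cdot\nabla v+U=0.$$
The linearization has drift $w+mE\nabla v$, and is the stated Doob transform. Lemma 2.3, with $T_t=\nabla v_t$, completes the proof. ∎

*Proof of Corollary 1.5.* The functions $B,E,H_0$ are determined by $H$, so they do not depend on $x$. In (1.3), $B=D^2\theta>0$ is then constant. Since $E(p+Bx)$ does not depend on $x$, the matrix $E$ is constant too.

Put $\sigma^2=B^{-1}EB^{-1}$. For fixed $z$, the function $x\mapsto H_0(z-Bx)$ has Hessian $-mE$. Hence
$$H=a_0\cdot p-\tfrac m2|\sigma p|^2-\tfrac12\operatorname{tr}\big[B\sigma^2B(M+B)^{-1}\big]+\text{const},$$
and $m\ge0$ by concavity. Minimizing over $a$ and $b$ shows that this is the Hamiltonian of the stated Lagrangian. By convex duality, $H$ determines $L$. Conversely, this $H$ has the form (1.3). ∎

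*Proof of Theorem 1.6.* Let $L$ be solvable. Here $H$ does not depend on $p$, so $B,E,H_0$ are functions of $x=-q$. Hence $B=D^2\theta$ and $\mathbf G$ is constant.

Choose linear coordinates $(y,s)$ with $\mathbf G=|dy|^2$, and define $\ell$ and $\Pi$ by
$$-x\cdot dz-dr=\ell(x)\big(\Pi(x)\cdot dy-ds\big).\tag{4.1}$$
The functions $\ell$ and $\ell\,\Pi$ are affine. By (3.6), $\ell$ does not vanish on $D$. Replacing $s$ by $-s$ if necessary, we have $\ell>0$.

Differentiate (4.1) in $x$ and restrict to the hyperplane on which (4.1) vanishes. This gives $dz=-\ell\,D\Pi^Tdy$ on that hyperplane, and so $E=\ell^2D\Pi^TD\Pi$.

The change of coordinates is linear. Therefore (3.8) becomes
$$\partial_tu+\tfrac12\Delta u+f(\nabla u)=0,\qquad f\circ\Pi=H_0/\ell.$$
By Proposition 3.4, $f(q)-\frac m2|q|^2$ is affine for a constant $m$. Hence $H_0-\frac m2\ell|\Pi|^2$ is affine. Now (1.5) gives (1.4).

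Conversely, given (1.4), identity (4.1) defines linear coordinates in which (HJB) takes the last displayed form with such an $f$. Its linearizations are Doob transforms of Brownian motion with a fixed constant drift. ∎

**Remark 4.1.** Coercivity is needed in Corollary 1.5. Take $c=\log(1+\sum_ie^{z_i-x_i})$. Then $p$ ranges over the open simplex, and $B(p)=\operatorname{diag}(p)-pp^T$ is concave. The Hamiltonian
$$H=-\tfrac12|p|^2+\tfrac12\min_b\operatorname{tr}\big[b^TMb+(b-I)^TB(p)(b-I)\big]$$
is concave and comes from a regular Lagrangian. By (2.1), $e^{-\phi}$ solves the backward heat equation, so this Lagrangian is solvable.

## 5. The Schrödinger–Bass problem on symmetric spaces

Let $c=\frac\beta2\operatorname{dist}^2$ on $\mathcal M$, and write
$$\psi^c(y)=\min_x\{\psi(x)+c(x,y)\},\qquad\phi^{\bar c}(x)=\max_y\{\phi(y)-c(x,y)\}.$$
We use the following known facts.

- **(S1)** [14] A compact connected group $\mathsf G$ with a bi-invariant metric acts transitively on $\mathcal M$ and induces its metric. At each point, $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is the isotropy algebra and $\mathfrak p$ is the tangent space. We have $R_v=-\operatorname{ad}_v^2|_{\mathfrak p}$. For $t>0$, $P_tf(y)=\int_{\mathsf G}f(ky)\,\varpi_t(dk)$, where the heat kernel measure $\varpi_t$ has a positive density.

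- **(S2)** [9] The cut locus is the first conjugate locus. So the injectivity domain is the open convex set $\mathcal I_x=\{v:\|\operatorname{ad}_v\|<\pi\}$. For $y=\exp_xv$ with $v\in\mathcal I_x$, the Jacobi equation gives $c_{xx}=c_{yy}=\beta A_v$ and $c_{xy}=-\beta J_v$ in parallel frames.

- **(S3)** [8, 22] If $r\mapsto\exp_y(rv)$, $r\in[0,1]$, is a minimizing geodesic to $x$, then $-\beta v$ is a supergradient of $c(x,\cdot)$ at $y$. Every function $\phi=\psi^c$ is Lipschitz and semiconcave. For almost every $y$, the minimizer defining $\phi(y)$ is unique, equals $\exp_y(-\nabla\phi(y)/\beta)$, and is not in the cut locus of $y$.

By (2.1) and (S2), the $c$-transform relates the equation $\partial_t\phi+\frac12\Delta\phi-\frac12|\nabla\phi|^2=0$ to (HJB) with
$$H(p,M)=-\tfrac12|p|^2+\tfrac\beta2\operatorname{tr}A_v-\tfrac{\beta^2}2\operatorname{tr}\big[J_v^2(M+\beta A_v)^{-1}\big],\qquad v=p/\beta.\tag{5.1}$$
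Here $M$ is the covariant Hessian, and $\mathcal U_x=\{(p,M):v\in\mathcal I_x,\ M+\beta A_v>0\}$.

**Lemma 5.1.** *The map $v\mapsto A_v$ is concave on $\mathcal I_x$, and $H$ is concave on the convex set $\mathcal U_x$. For $(p,M)\in\mathcal U_x$,*
$$L^\beta_{\mathcal M}(x,a,\Sigma)+a\cdot p+\tfrac12\operatorname{tr}(\Sigma M)\ge H(p,M),\tag{5.2}$$
*with equality if and only if $(a,\Sigma)=(H_p,2H_M)$.*

*Proof.* The operator $i\operatorname{ad}_v$ on $\mathfrak g_{\mathbb C}$ is Hermitian and linear in $v$. We obtain $A_v$ by applying to it the function
$$s\cot s=1+\sum_{n\ge1}\Big(2-\frac{n\pi}{n\pi-s}-\frac{n\pi}{n\pi+s}\Big)$$
and restricting to $\mathfrak p$. Inversion is convex on positive definite matrices. So $A_v$ is concave, and $\mathcal U_x$ is convex.

Let $(k_j)$ be an orthonormal basis of $\mathfrak k$. Then $R_p=\sum_j[k_j,p][k_j,p]^T$, and $\beta^2J_v^2=\beta^2A_v^2+R_p$. Therefore
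$$\begin{aligned}2H=-|p|^2&+\min_b\operatorname{tr}\big[b^TMb+\beta(b-I)^TA_v(b-I)\big]\\&+\sum_j\min_{e\in\mathfrak p}\big\{e\cdot(M+\beta A_v)e-2e\cdot[k_j,p]\big\}.\end{aligned}$$
Each minimum is taken over concave functions of $(p,M)$. Hence $H$ is concave.

By (1.5) and the symmetry $p\mapsto-p$,
$$L^\beta_{\mathcal M}(x,a,\Sigma)=\sup_{\mathcal U_x}\big\{H-a\cdot p-\tfrac12\operatorname{tr}(\Sigma M)\big\}.$$
This gives (5.2). By concavity, the supremum is attained exactly at the critical points. ∎

**Lemma 5.2 (Smoothing).** *Let $\phi_1=\psi^c$ for some $\psi\in C(\mathcal M)$. Set*
$$h_t=P_{1-t}e^{-\phi_1},\qquad\phi_t=-\log h_t,\qquad T_t=\exp(-\nabla\phi_t/\beta).$$
*For $t<1$, $T_t$ is a smooth diffeomorphism, and $T_t^{-1}(x)$ is the unique maximizer defining $\psi_t(x):=\phi_t^{\bar c}(x)$. Moreover, $(\psi_t)_{t<1}$ is a classical solution of (HJB) with the Hamiltonian (5.1).*

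*Proof.* Fix $t<1$ and $y\in\mathcal M$, and put $\bar V=-\nabla\phi_t(y)/\beta$.

*Claim: $\bar V\in\mathcal I_y$ and $\nabla^2\phi_t(y)<\beta A_{\bar V}$.*

Let $\mathbb E$ denote expectation under the probability measure on $\mathsf G$ proportional to $e^{-\phi_1(ky)}\varpi_{1-t}(dk)$. By (S3), for almost every $k$ the minimizer defining $\phi_1(ky)$ is $k\exp_yV(k)$ for some $V(k)\in\mathcal I_y$. Fix $0\ne\xi\in T_y\mathcal M$ and put $y_r=\exp_y(r\xi)$. Using the same point as a competitor at $ky_r$ gives
$$\phi_1(ky_r)\le\phi_1(ky)-\beta r\,V\cdot\xi+\tfrac\beta2r^2\,\xi\cdot A_V\xi+o(r^2).$$

Dominated convergence gives $\bar V=\mathbb EV$, which lies in $\mathcal I_y$ by convexity. The second difference quotients of $r\mapsto e^{-\phi_1(ky_r)}$ are uniformly bounded below, because $\phi_1$ is Lipschitz and semiconcave. Fatou's lemma and then Jensen's inequality yield
$$\begin{aligned}\nabla^2\phi_t(\xi,\xi)&\le\beta\,\mathbb E[\xi\cdot A_V\xi]-\beta^2\operatorname{Var}(V\cdot\xi)\\&\le\beta\,\xi\cdot A_{\bar V}\xi-\beta^2\operatorname{Var}(V\cdot\xi).\end{aligned}$$
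This gives the strict inequality in the direction $\xi$ unless the variance vanishes.

Suppose it vanishes. Then the Lipschitz function $k\mapsto\phi_1(ky)$ has an almost everywhere constant derivative along the flow $k\mapsto ke^{r\xi}$. Being bounded, it is invariant under this flow. By (S1), so is $k\mapsto\phi_t(ky)$.

It follows that $\nabla^2\phi_t(\xi,\xi)=0$, and that $\bar V$ is orthogonal to the isotropy orbit of $\xi$. Thus $\bar V\perp[\mathfrak k,\xi]$, which means $[\bar V,\xi]=0$. Then $A_{\bar V}\xi=\xi$, and the inequality is again strict. This proves the claim.

By (S2), $dT_t=(\beta J_{\bar V})^{-1}(\beta A_{\bar V}-\nabla^2\phi_t)$ is invertible. A local diffeomorphism of a compact simply connected manifold to itself is a diffeomorphism.

Let $y$ maximize $\phi_t-c(x,\cdot)$. Then $c(x,\cdot)$ is touched from below at $y$ by $\phi_t$ plus a constant. By (S3), the velocity of any minimizing geodesic from $y$ to $x$ equals $-\nabla\phi_t(y)/\beta$. So $x=T_t(y)$. Hence $\psi_t$ is smooth, and the last assertion follows from the claim and (2.1). ∎

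*Proof of Theorem 1.7. Part 1: the dual problem.* Put $\Lambda\phi=-\log P_1e^{-\phi}$ and
$$\mathcal D[\psi]:=\int(\Lambda\psi^c)^{\bar c}\,d\mu-\int\psi\,d\nu,\qquad\psi\in C(\mathcal M).$$
Kantorovich duality and the Gibbs variational principle give
$$W_\beta(\rho,\nu)=\sup_\psi\Big\{\int\psi^c\,d\rho-\int\psi\,d\nu\Big\},\qquad\min_\rho\Big\{V_{\rm EOT}(\alpha,\rho)+\int\phi\,d\rho\Big\}=\int\Lambda\phi\,d\alpha .$$
The first objective is concave in $\psi$, and $V_{\rm EOT}(\alpha,\cdot)$ is convex and lower semicontinuous on the compact set $\mathcal P(\mathcal M)$. By the minimax theorem, the inner minimum in (1.1) equals
$$\sup_\psi\Big\{\int\Lambda\psi^c\,d\alpha-\int\psi\,d\nu\Big\}.\tag{5.3}$$
Also $\max_\alpha\{\int\phi\,d\alpha-W_\beta(\mu,\alpha)\}=\int\phi^{\bar c}\,d\mu$. So the supremum over $\alpha$ in (1.1) equals $\sup\mathcal D$. This is the deconvolution argument of [13].

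Replacing $\psi$ by $\psi^{c\bar c}\le\psi$ leaves $\psi^c$ unchanged and does not decrease $\mathcal D$. The functions $\psi^{c\bar c}$ are uniformly Lipschitz. Moreover $\mathcal D$ is continuous and invariant under adding constants. So there is a maximizer $\psi_1=\psi_1^{c\bar c}$.

Apply Lemma 5.2 to $\phi_1=\psi_1^c$. As $t\uparrow1$, we have $\phi_t\to\phi_1$ and $\psi_t\to\psi_1$ uniformly.

*Part 2: construction of the bridge.* Let $\alpha=(T_0^{-1})_\#\mu$. Let $Y$ have density $h_1(Y_1)/h_0(Y_0)$ with respect to Brownian motion started from $\alpha$. The law $\rho$ of $Y_1$ is absolutely continuous.

For every $\psi$,
$$\mathcal D[\psi]\ge\int\Lambda\psi^c\,d\alpha-\int\psi\,d\nu-\int c(T_0y,y)\,\alpha(dy),$$
with equality at $\psi_1$. Hence $\psi_1$ attains (5.3), and $\alpha$ attains (1.1).

Let $\zeta\in C(\mathcal M)$. By (S3), the derivative of $(\psi_1+\varepsilon\zeta)^c$ at $\varepsilon=0$ is $\zeta\circ T_1$ almost everywhere. The difference quotients are bounded by $\|\zeta\|_\infty$. The first-order condition in (5.3) is therefore $\int\zeta\circ T_1\,d\rho=\int\zeta\,d\nu$. Thus $(T_1)_\#\rho=\nu$.

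Set $X_t=T_t(Y_t)$, so that $X_0\sim\mu$ and $X_1\sim\nu$. For $t<1$,
$$\psi_t(X_t)+c(X_t,Y_t)=\phi_t(Y_t).$$
Every limit point of $X_t$ as $t\uparrow1$ is thus a minimizer defining $\phi_1(Y_1)$. This minimizer is almost surely unique, so $X$ is continuous on $[0,1]$.

The generator of $Y$ is the linearization of the equation for $\phi$. By Lemma 2.3, $X$ has generator $\mathcal A^\psi$ on $[0,1)$.

*Part 3: optimality and uniqueness.* Let $\tilde X$ be any admissible process from $\mu$ to $\nu$ with finite cost. By Itô's formula and (5.2), the process
$$\psi_t(\tilde X_t)+\int_0^tL^\beta_{\mathcal M}(\tilde X_s,a_s,\Sigma_s)\,ds,\qquad t<1,$$
is a local martingale plus the time integral of the nonnegative gap in (5.2). It is dominated by an integrable random variable. Localizing and letting $t\uparrow1$ shows that the cost of $\tilde X$ equals $\mathcal D[\psi_1]$ plus the expected total gap.

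For $X$ the gap vanishes, and the coefficients are bounded on each $[0,t]$ with $t<1$. By monotone convergence, its cost is $\mathcal D[\psi_1]$. Since $(0,0)$ is an interior point of $\mathcal U_x$, (5.2) gives
$$L^\beta_{\mathcal M}\ge\varepsilon(|a|+\operatorname{tr}\Sigma)-C$$
for some $\varepsilon,C>0$. So the characteristics of $X$ are integrable up to time $1$. Hence $X$ is admissible and optimal.

Any optimizer has zero gap. By Lemma 5.1, it solves the martingale problem for $\mathcal A^\psi$ on $[0,1)$ with initial law $\mu$. The coefficients are smooth, so this determines its law on $[0,1)$, and by continuity on $[0,1]$. Finally, the graph of $T_t$ lies in the set where $\phi_t(y)-\psi_t(x)\le c(x,y)$ is an equality, so $T_t$ is an optimal map. ∎

## Appendix A. Auxiliary results

We use the standard short-time existence theorem for fully nonlinear parabolic equations [19, Chapter 8], in the following form. Let $\partial_tv=F(x,\nabla v,D^2v)$ be a smooth equation on a torus. Suppose it is strictly parabolic at each member of a compact, smoothly parametrized, finite-dimensional family of smooth initial data. Then smooth solutions exist on a common time interval, and all their spatial derivatives are jointly continuous in time, space and the parameter.

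**Lemma A.1.** *Let $L$ be regular, and let $Q$ be a polynomial of degree at most $k$, where $k\geq 2$. Suppose $(x_0,\nabla Q(x_0),D^2Q(x_0))\in\mathcal U$. Then there is a classical solution $\psi$ near $(0,x_0)$ such that $Q$ is the $k$-jet of $\psi(0,\cdot)$ at $x_0$.*

*Proof.* Regard a neighbourhood of $x_0$ as part of a torus. Let $0\le\chi\le1$ be a cutoff with small support that equals $1$ near $x_0$. Solve
$$\partial_tv=\chi H(x,\nabla Q+\nabla v,D^2Q+D^2v)+(1-\chi)\Delta v,\qquad v(0)=\chi\lambda,$$
where $\lambda$ ranges over a small closed ball of polynomials of degree at most $k$.

The map sending $\lambda$ to the $k$-jet of $v(\varepsilon,\cdot)$ at $x_0$ is continuous. It converges uniformly to the identity as $\varepsilon\downarrow0$. By Brouwer's theorem, it has a zero for small $\varepsilon>0$. For this $\lambda$, take $\psi(t,x)=Q(x)+v(\varepsilon-t,x)$. ∎

**Remark A.2 (Global optimizers suffice).** Sections 3 and 4 use solvability only for one solution with each prescribed jet. Suppose that $D=\mathbb R^d$, that $L$ and $\mathcal U$ do not depend on $x$, and that $\mathcal U$ is convex and contains all points $(p,0)$. Then these solutions can be chosen on a whole strip.

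Take $x_0=0$ and write $Q=Q(0)+p\cdot x+Q_2$, where $Q_2$ vanishes to second order at $0$. Put
$$\chi_\delta(x)=\chi_0(\delta\log|x|+1/\delta),$$
where $\chi_0$ is smooth with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. As $\delta\downarrow0$, the function $\chi_\delta Q_2$ has gradient $o(1)$ and Hessian $\chi_\delta D^2Q(0)+o(1)$, uniformly in $x$. For small $\delta$, the proof of Lemma A.1 therefore applies to the equation $\partial_tv=H(p+\nabla v,D^2v)$ on a torus, with data $\chi_\delta(Q_2+\lambda)$.

The resulting $\psi$ is affine plus periodic. Its diffusion has bounded smooth coefficients. By Itô's formula, this diffusion is optimal between its own marginals on a short time interval. For such $L$, Corollary 1.5 thus only requires that the smooth optimal diffusions of transport problems on $\mathbb R^d$, over short horizons, be locally images of Doob transforms of one reference.

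## References

[1] A. Alouadi, P. Henry-Labordère, G. Loeper, O. Mazhar, H. Pham, N. Touzi. A PDE derivation of the Schrödinger–Bass bridge. arXiv:2601.17863.

[2] J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Ann. Probab.* 48 (2020).

[3] J. Backhoff-Veraguas, G. Loeper, J. Obłój. Geometric martingale Benamou–Brenier transport and geometric Bass martingales. Preprint, 2024.

[4] M. Beiglböck, G. Pammer, L. Riess. Change of numeraire for weak martingale transport. Preprint, 2024.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[6] J. M. C. Clark. A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, Gordon and Breach, 1991.

[7] A. Conze, P. Henry-Labordère. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. SSRN 3853085, 2021.

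[8] D. Cordero-Erausquin, R. J. McCann, M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.* 146 (2001).

[9] R. Crittenden. Minimum and conjugate points in symmetric spaces. *Canad. J. Math.* 14 (1962).

[10] E. V. Ferapontov, B. Kruglikov. Dispersionless integrable systems in 3D and Einstein–Weyl geometry. *J. Differential Geom.* 97 (2014).

[11] E. V. Ferapontov, B. Kruglikov, V. Novikov. Integrability of dispersionless Hirota type equations in 4D and the symplectic Monge–Ampère property. arXiv:1707.08070.

[12] A. Figalli, Y.-H. Kim, R. J. McCann. When is multidimensional screening a convex program? *J. Econom. Theory* 146 (2011).

[13] M. Hasenbichler, G. Pammer, S. Thonhauser. A weak transport approach to the Schrödinger–Bass bridge. arXiv:2604.02312.

[14] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, 1978.

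[15] P. Henry-Labordère, G. Loeper, O. Mazhar, H. Pham, N. Touzi. Bridging Schrödinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712.

[16] Y.-H. Kim, R. J. McCann. Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *J. Reine Angew. Math.* 664 (2012).

[17] F. Léger, G. Todeschi, F.-X. Vialard. Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures. arXiv:2409.18112.

[18] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34 (2014).

[19] A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems.* Birkhäuser, 1995.

[20] X.-N. Ma, N. S. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177 (2005).

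[21] A. Marini. $q_x$-Bass martingales: optimality, existence and convergence. arXiv:2610.20920.

[22] R. J. McCann. Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.* 11 (2001).

[23] T. Mikami, M. Thieullen. Duality theorem for the stochastic optimal control problem. *Stochastic Process. Appl.* 116 (2006).

[24] S. I. Svinolupov. Second-order evolution equations with symmetries. *Russian Math. Surveys* 40 (1985).

[25] X. Tan, N. Touzi. Optimal transportation under controlled stochastic dynamics. *Ann. Probab.* 41 (2013).
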